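\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mopt}{\mu_{\mathrm{opt}}}
\newcommand{\tG}{\widetilde{G}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[$\nu$-metric versus $L^p$ gap]{The $\nu$-metric controls the
$L^p$ gap of rational plants up to a sharp factor in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

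\begin{abstract}
Sasane showed that for scalar plants over the ring $\calA_+$, the
$\nu$-metric induces the gap topology and bounds the gap up to the
optimal stability margin. That gap is measured with $L^2$ signals. We
determine how far the result extends to $L^p$ signals,
$1\le p\le\infty$. For $p\ne2$ the two topologies differ, already on
stable second order plants with one delay. For scalar rational plants
of degree at most $n$ the bound survives with the extra factor
$\min\{n,p^*\}^{1/2}n^{|1/2-1/p|}$, where $p^*=\max\{p,p/(p-1)\}$. This
factor is sharp up to absolute constants for all $n$ and $p$. It is
also the order of the largest ratio between the $L^p$ gain and the
$H^\infty$ norm of a stable scalar system of degree at most $n$.
\end{abstract}

\maketitle

\section{Introduction}

We begin with the \emph{stabilization problem}. Let $\calA_+$ be the
ring of Laplace transforms of complex Borel measures on $[0,\infty)$
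with no singular continuous part. Its elements are the stable transfer
functions. For a plant $P$ in the field of fractions of $\calA_+$, one
seeks a controller $K$ in the same field for which
$$
H(P,K):=\begin{bmatrix}P\\1\end{bmatrix}(1-KP)^{-1}
\begin{bmatrix}-K&1\end{bmatrix}
$$
has stable entries. The set of plants admitting such a $K$ is denoted
by $\mS(\calA_+)$. The supremum of $\|H(P,K)\|_\infty^{-1}$ over all
such $K$ is the \emph{optimal stability margin} $\mopt(P)$. All plants
in this article have one input and one output.

In \emph{robust} stabilization the controller must also serve all
plants near $P$, so a distance between plants is needed. The gap-metric
$d_g$ compares the graphs of the plants as spaces of $L^2$ signals. The
$\nu$-metric $d_\nu$, introduced for rational plants by Vinnicombe
\cite{Vin} and extended to $\mS(\calA_+)$ by Ball and Sasane
\cite{BalSas}, is computed from frequency responses and an index.
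Extending a result of \cite{Vin}, Sasane \cite{Sas} proved that
\begin{equation}\label{eq_sasane}
\mopt(P_1)\,d_g(P_1,P_2)\le d_\nu(P_1,P_2)\le d_g(P_1,P_2)
\end{equation}
on $\mS(\calA_+)$. In particular the two topologies agree. Later work,
such as \cite{RupSas,SasH}, has varied the ring and the index.

We vary the signal space. Every element of $\calA_+$ acts on every
$L^p$, so a stabilizing controller over this ring works for all these
signal norms at once. Accordingly each $p\in[1,\infty]$ gives a gap
$d_p$ on $\mS(\calA_+)$, with $d_2=d_g$ (Definition~\ref{def_gap}). We
ask how much the $\nu$-metric says about $d_p$. For $p\neq2$ the
equality of topologies fails, and one delay is enough to break it.

\begin{theorem}\label{thm_top}
For each $p\in[1,\infty]$ with $p\ne2$, the topology of $d_p$ on
$\mS(\calA_+)$ is strictly finer than that of $d_\nu$. Moreover, there
are stable plants
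$$
P_k(s)=\frac{c_k}{s^2+\sqrt2\,s+1-a_ke^{-h_ks}}
\qquad(0<a_k<1,\ c_k>0,\ h_k>0)
$$
such that $d_\nu(0,P_k)\to0$, while $d_p(0,P_k)\to1$ for every
$p\ne2$.
\end{theorem}

For rational plants of bounded degree, the first inequality in
\eqref{eq_sasane} does have an $L^p$ version, and our main result
determines the order of its best constant. Let $p'$ be the exponent
conjugate to $p$, let $p^*=\max\{p,p'\}$, and set
$$
\Lambda_p(n):=\min\{n,p^*\}^{1/2}\;n^{|1/2-1/p|}.
$$

\begin{theorem}\label{thm_main}
There are absolute constants $c,C>0$ such that the following hold for
all $n\ge1$ and all $p\in[1,\infty]$.
\begin{enumerate}
\item All rational plants $P_1,P_2$ of degree at most $n$ satisfy
$$
\mopt(P_1)\,d_p(P_1,P_2)\le C\Lambda_p(n)\,d_\nu(P_1,P_2).
$$
\item There are distinct stable real rational plants $P_1,P_2$ of
degree at most $n$ with
$$
\mopt(P_1)\,d_p(P_1,P_2)\ge c\Lambda_p(n)\,d_\nu(P_1,P_2).
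$$
\item For every $\beta\in(0,1]$ there are distinct proper real rational
plants $P_1,P_2$ of degree at most $n$ with $\mopt(P_1)=\beta$ and
$$
\beta\,d_p(P_1,P_2)\ge c\,n^{|1/2-1/p|}\,d_\nu(P_1,P_2).
$$
\end{enumerate}
\end{theorem}

Thus for fixed $1<p<\infty$ the worst ratio $d_p/d_\nu$ has order
$n^{|1/2-1/p|}/\beta$, jointly in the degree and the margin. The
exponent of $n$ in $\Lambda_p(n)$ jumps to $1$ at $p=1,\infty$, and the
factor $\min\{n,p^*\}^{1/2}$ describes the transition. Parts (1) and (2)
rest on the following comparison of gains, in which $\|F\|_{(p)}$ is the
norm on $L^p(\mR)$ of the convolution operator with transfer function
$F$.

\begin{theorem}\label{thm_gain}
There are absolute constants $c,C>0$ such that for all $n\ge1$ and
$p\in[1,\infty]$, every rational function $F$ of degree at most $n$ that
is bounded on $i\mR$ satisfies
$\|F\|_{(p)}\le C\Lambda_p(n)\|F\|_\infty$, and some nonzero, real and
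stable such $F$ satisfies $\|F\|_{(p)}\ge c\Lambda_p(n)\|F\|_\infty$.
\end{theorem}

Gaps on signal spaces other than $L^2$ appear in \cite{MakPar,GeoSmi}.
That their topologies depend on $p$ reflects the classical fact that
multiplier norms do. The point of Theorem~\ref{thm_top} is the fixed
form of the plants, and we deduce it from a theorem of Kenig and Tomas
\cite{KenTom}.

For $p=1,\infty$, Theorem~\ref{thm_gain} is the known bound
$\|F\|_{(p)}\le(2n+1)\|F\|_\infty$; see \cite{BoyDoy,GCP}. Interpolating
this bound gives the exponent $|1-2/p|$, twice the right one. For fixed
$1<p<\infty$, the multiplier theorem of \cite{CRS} gives
$C_{p,\varepsilon}n^{|1/2-1/p|+\varepsilon}$. The closest work we know
is the multi-frequency Calder\'on--Zygmund theory of Nazarov, Oberlin
and Thiele \cite{NOT}. It produces weak type $(1,1)$ bounds of order
$\sqrt n$ for $n$ frequencies, and hence the exponent $|1/2-1/p|$. From
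it we take the idea of using an inequality of Borwein and Erd\'elyi
\cite{BorErd}. Interpolating a weak type bound, however, costs a factor
$p^*$. The new step is to reduce this to $\sqrt{p^*}$, by distributing
the degree among time scales, and to match it with examples. We also
use the truncations of Lerner \cite{Ler}.

The article is arranged as follows.
\begin{enumerate}
\item Section~\ref{sec_def} recalls the $\nu$-metric and defines the
$L^p$ gap.
\item Section~\ref{sec_gain} proves the upper bound for gains.
\item Section~\ref{sec_ex} constructs three families of examples.
\item Section~\ref{sec_proof} deduces the theorems and states two
remaining questions.
\end{enumerate}

\section{Notation index}

The letters $c,C$ denote positive absolute constants, which may change
from line to line. The table shows where other notation is introduced.

\medskip
\begin{center}
\begin{tabular}{|c||l|}\hline
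Notation & Meaning and place\\ \hline\hline
$\calA$, $\inv$, $F^*$ & two-sided algebra, units, adjoint
 (\S\ref{sub_gain})\\ \hline
$T_F$, $\|F\|_{(p)}$ & convolution operator and its gain
 (\S\ref{sub_gain})\\ \hline
$G$, $\tG$, $\kappa$ & graph symbols, chordal distance
 (\S\ref{sub_nu})\\ \hline
$W$, $d_\nu$ & index and $\nu$-metric (\S\ref{sub_nu})\\ \hline
$\calG^p$, $\vec\delta_p$, $d_p$ & graph, directed gap, gap
 (Definition~\ref{def_gap})\\ \hline
$\calM$, $\Delta_w$, $\gamma_j$ & maximal function, truncations,
 weights (Section~\ref{sec_gain})\\ \hline
\end{tabular}
\end{center}

\section{The $\nu$-metric and the $L^p$ gap}\label{sec_def}

In this section we fix the definitions and show that convergence in
$d_p$ implies convergence in $d_\nu$.

\subsection{The notation $T_F$ and $\|F\|_{(p)}$}\label{sub_gain}
Let $\calA$ be the algebra defined like $\calA_+$, but with measures on
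$\mR$, normed by total variation. Its elements are functions on $i\mR$.
We write $\inv$ for the group of units of a ring, $\|F\|_\infty$ for the
supremum norm on $i\mR$, and $F^*$ for the pointwise conjugate transpose
there.

For bounded $F$ on $i\mR$, let $T_F$ be the Fourier multiplier
$\widehat{T_Fu}=F\widehat u$ on $L^2(\mR)$. For $F\in\calA$ it is
convolution with a measure, and $\|F\|_{(p)}$ denotes its norm on
$L^p(\mR)$. We have $\|F\|_{(2)}=\|F\|_\infty$ and
$\|F\|_{(p)}=\|F\|_{(p')}$. The gain is nondecreasing in $p^*$, and
$\|F\|_{(1)}$ is the norm of $\calA$. If $F\in\calA_+$, then $T_F$
preserves $L^p_+:=L^p(0,\infty)$ and has the same norm there. Vectors
carry the Euclidean norm.

\subsection{The notation $G$, $\tG$ and $d_\nu$}\label{sub_nu}
Each $P\in\mS(\calA_+)$ can be written as $f/g$ with $f,g\in\calA_+$,
where $G:=[f\;\;g]^\top$ has a left inverse over $\calA_+$ and $G^*G=1$
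\cite{Sas}. Any other coprime factorization differs from this one by a
factor in $\inv\calA_+$. With $\tG:=[-g\;\;f]$ we have
\begin{equation}\label{eq_unitary}
\tG G=0,\qquad GG^*+\tG^*\tG=I.
\end{equation}
Put $\kappa(P_1,P_2):=\|\tG_2G_1\|_\infty=\|\tG_1G_2\|_\infty$.

Let $W:\inv\calA\to\mR\times\mZ$ be the index of \cite{BalSas,Sas}. Its
components are the average winding number of the almost periodic part
$F_{AP}$ of $F$, and the winding number of $F/F_{AP}$. It is a locally
constant homomorphism vanishing on $\inv\calA_+$. One defines
$d_\nu(P_1,P_2)=\kappa(P_1,P_2)$ if $G_1^*G_2\in\inv\calA$ and
$W(G_1^*G_2)=0$, and $d_\nu(P_1,P_2)=1$ otherwise. Thus
$\kappa\le d_\nu$. From \cite{BalSas} and \cite{Sas}, respectively, we
have
\begin{align}
\mopt(P_2)&\ge\mopt(P_1)-d_\nu(P_1,P_2),\label{eq_robust}\\
d_\nu(P_1,P_2)&\le\|G_2-G_1q\|_\infty\qquad(q\in\inv\calA_+).
\label{eq_formula}
\end{align}

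\subsection{The $L^p$ gap}

\begin{definition}\label{def_gap}
The \emph{$L^p$ graph} of $P\in\mS(\calA_+)$ is
$\calG^p:=T_GL^p_+\subset L^p_+(\mC^2)$. We set
\begin{align*}
\vec\delta_p(P_1,P_2)&:=\sup\{\dist(x,\calG_2^p):x\in\calG_1^p,\
\|x\|_p\le1\},\\
d_p(P_1,P_2)&:=\max\{\vec\delta_p(P_1,P_2),\vec\delta_p(P_2,P_1)\}\le1 .
\end{align*}
\end{definition}

The graph is closed, since $G$ is left invertible, and any coprime
factorization gives the same graph. The gap $d_p$ is within a factor $2$
of a metric \cite[Chapter~IV, \S2]{Kat}, and so defines a topology.

\begin{lemma}\label{lem_zero}
We have $\mopt(0)=1$, and for $F\in\calA_+$,
$$
d_\nu(0,F)\le\|F\|_\infty,\qquad
d_p(0,F)\ge\frac{\|F\|_{(p)}}{1+\|F\|_{(p)}}.
$$
\end{lemma}
\begin{proof}
The first claim follows from $\|H(0,K)\|_\infty^2=1+\|K\|_\infty^2$. The
graph symbols of $0$ and $F$ are $[0\;\;1]^\top$ and $[Fq\;\;q]^\top$,
with $q\in\inv\calA_+$ and $|q|\le1$. Hence $d_\nu(0,F)=\|Fq\|_\infty$.
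Finally, the distance from $(T_Fu,u)$ to the graph of $0$ is
$\|T_Fu\|_p$.
\end{proof}

\begin{proposition}\label{prop_finer}
For every $p\in[1,\infty]$ we have $\kappa\le d_p$. Moreover, for fixed
$P_1$, if $d_p(P_1,P_2)\to0$ then $d_\nu(P_1,P_2)\to0$.
\end{proposition}
\begin{proof}
Fix $\omega\in\mR$. For $\varphi\in C_c(0,\infty)$ put
$\varphi_R(t)=e^{i\omega t}\varphi(t/R)$. By dominated convergence,
$\|T_F\varphi_R-F(i\omega)\varphi_R\|_p=o(R^{1/p})$ as $R\to\infty$, for
each $F\in\calA$. If also $\psi\in C_c(0,\infty)$, then
$T_{\tG_2^*}\psi_R$ annihilates $\calG_2^p$. Therefore
$$
\vec\delta_p(P_1,P_2)\ge
\frac{|\langle T_{\tG_2G_1}\varphi_R,\psi_R\rangle|}
{\|T_{G_1}\varphi_R\|_p\|T_{\tG_2^*}\psi_R\|_{p'}}
\longrightarrow
|(\tG_2G_1)(i\omega)|\,
\frac{|\langle\varphi,\psi\rangle|}{\|\varphi\|_p\|\psi\|_{p'}}.
$$
The last quotient can be made arbitrarily close to $1$, so
$\kappa\le d_p$.

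Let $X$ be a stable left inverse of $G_1$. Then $\Pi=T_{G_1X}$ projects
onto $\calG_1^p$. Suppose $d_p(P_1,P_2)<1/(2\|\Pi\|)$. For each
$x\in\calG_1^p$ there is $x'\in\calG_2^p$ with $\|x'\|_p\le2\|x\|_p$ and
$\|x-\Pi x'\|_p\le\|x\|_p/2$. Iteration gives $\Pi\calG_2^p=\calG_1^p$.
Hence, with $q=XG_2$, the operator $T_q$ maps $L^p_+$ onto itself, and
its adjoint is bounded below. For $\operatorname{Re}s>0$, the functional
$u\mapsto\widehat u(s)$ is an eigenvector of this adjoint with
eigenvalue $q(s)$. So $q$ is bounded away from zero in the right
half-plane, which means that $q\in\inv\calA_+$ \cite[\S4.18]{HilPhi}. By
\eqref{eq_unitary},
$$
G_2-G_1q=(I-G_1X)\tG_1^*\tG_1G_2 .
$$
Now \eqref{eq_formula} gives
$d_\nu\le(1+\|X\|_\infty)\kappa\le(1+\|X\|_\infty)d_p$.
\end{proof}

\section{The $L^p$ gain of a rational function}\label{sec_gain}

Throughout this section $F$ is rational of degree at most $n$, and
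$\|F\|_\infty\le1$. Poles are allowed on both sides of $i\mR$. Write
$F=F(\infty)+\widehat k$ with $k\in L^1(\mR)$, and let $F_\pm$ be the
Laplace transform of $k(\pm t)$, $t>0$.

We will attach a weight to each dyadic time scale, with total weight
$O(n)$. For a bounded input, a block of scales of weight $N$ will
contribute $O(\sqrt N)$ to the output, with an exponential tail.
Cutting the scales into about $m$ blocks then bounds the output by
$Cm\sqrt{n/m}=C\sqrt{nm}$, outside a set of density $2^{-m}$.

The first two lemmas are known (see \cite{GCP,Pel} and \cite{BorErd}).
We include their short proofs.

\begin{lemma}\label{lem_hankel}
We have
$$
\int_\mR|k|\,dt\le2n,\qquad \int_\mR|t||k|^2dt\le n,\qquad
\iint_{\operatorname{Re}s>0}\big(|F_+''|+|F_-''|\big)\,dA\le8n .
$$
\end{lemma}
\begin{proof}
The Hankel operators on $L^2_+$ with kernels $k(\pm(t+\tau))$ are
contractions, and their ranks add up to at most $n$. We treat the plus
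sign. Write $k(t+\tau)=\sum\sigma_jv_j(t)w_j(\tau)$, with
$0<\sigma_j\le1$ and orthonormal systems $(v_j)$, $(w_j)$. Taking
$t=\tau$ gives the first bound, and the Hilbert--Schmidt norm gives the
second. For the third, $\int_0^x\sqrt{t(x-t)}\,dt=\pi x^2/8$ yields
$$
F_+''=\frac8\pi\sum_j\sigma_j\,
\widehat{\sqrt t\,v_j}\;\widehat{\sqrt t\,w_j}.
$$
By Plancherel's theorem, the squared modulus of each transform on the
right has area integral $\pi$. Apply the Cauchy--Schwarz inequality.
\end{proof}

For an interval $J$, let $rJ$ be the concentric interval of length
$r|J|$.

\begin{lemma}[Borwein--Erd\'elyi]\label{lem_BE}
Let $V$ be a translation invariant space of continuous functions on
$\mR$, of dimension at most $N$. For $v\in V$ and any interval $J$,
$$
\sup_J|v|^2\le\frac{2N}{|J|}\int_{2J}|v|^2 .
$$
\end{lemma}
\begin{proof}
Let $h=|J|/2$, and let $(e_j)$ be an orthonormal basis of the
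restriction of $V$ to $[0,h]$. At some $t_0\in[0,h]$ we have
$\sum|e_j(t_0)|^2\le N/h$. Thus $|v(t_0)|^2\le(N/h)\int_0^h|v|^2$ for
all $v\in V$. Translate $t_0$ to any given point of $J$.
\end{proof}

Let $\calM f(x)=\sup_{I\ni x}(|I|^{-1}\int_I|f|^2)^{1/2}$, the supremum
being over open intervals. The Hardy--Littlewood theorem gives the first
of the following bounds, and the second follows from it:
\begin{equation}\label{eq_HL}
|\{\calM f>\lambda\}|\le2\lambda^{-2}\|f\|_2^2,\qquad
\int_Q\calM f\le C|Q|^{1/2}\|f\|_2 .
\end{equation}

Until the end of Lemma~\ref{lem_dist}, fix $u\in L^2(\mR)$ with
$|u|\le1$. The letters $Q,I,J$ now denote dyadic intervals. For a
bounded multiplier $w$ and $J\subset Q$ we put, following \cite{Ler},
$$
\Delta_w(Q,J):=\|T_w(u\one_{3Q\setminus3J})\|_{L^\infty(J)},\qquad
\Delta:=\Delta_F .
$$
This involves the kernel of $T_w$ only for $|J|\le|t|\le2|Q|$. Also
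$\Delta(Q,Q)=0$, and
\begin{equation}\label{eq_chain}
\Delta(Q,J)\le\Delta(Q,I)+\Delta(I,J)\qquad(J\subset I\subset Q).
\end{equation}

\begin{lemma}\label{lem_BV}
Let $w$ be continuous, with $|w|\le1$ and total variation at most $N$,
where $N\ge1$. Then
$$
\int_Q\ \sup_{J:\,x\in J\subset Q}\Delta_w(Q,J)\,dx\le C\sqrt N\,|Q| .
$$
\end{lemma}
\begin{proof}
We regard $w$ as a function of the real frequency.

$\underline{1}^\circ$ We first prove the same bound for a step function
$w$ with $|w|\le1$ and at most $N$ jumps $\xi_j$. Away from the origin
its kernel is $\Phi(t)/t$, where
$\Phi\in V:=\operatorname{span}\{e^{i\xi_jt}\}$. The function
$w(\cdot+h)-w$ has squared $L^2$ norm at most $4N|h|$, and it is the
Fourier transform of $(e^{-iht}-1)\Phi(t)/t$. For $|t|\ge\ell$, the mean
of $|e^{-iht}-1|^2$ over $h\in[0,2/\ell]$ is at least $1$. So
Plancherel's theorem gives
\begin{equation}\label{eq_tail}
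\int_{|t|\ge\ell}|\Phi(t)/t|^2dt\le N/\ell .
\end{equation}

Let $y_0$ be the centre of $J$, and put
$g(t)=u(t)\one_{3Q\setminus3J}(t)/(y_0-t)$. Then $\|g\|_2^2\le2/|J|$.
The identity
$$
\frac1{y-t}=\frac1{y_0-t}+\frac{y_0-y}{(y-t)(y_0-t)}
$$
shows that on $2J$,
$$
T_w(u\one_{3Q\setminus3J})=v+r,\qquad v:=\Phi*g\in V,\quad
r(y):=(y_0-y)T_wg(y).
$$
We have $\int_{2J}|r|^2\le2|J|$, because $T_w$ is a contraction on
$L^2$. By \eqref{eq_tail} with $\ell=|J|$, we also have $|r|\le\sqrt N$
on $J$.

Put $f=T_w(u\one_{3Q})$. On $2J$ we have $v=f-T_w(u\one_{3J})-r$, and so
$\|v\|_{L^2(2J)}\le C|J|^{1/2}(1+\calM f(x))$ for every $x\in J$.
Lemma~\ref{lem_BE} now gives
$$
\Delta_w(Q,J)\le C\sqrt N\,(1+\calM f(x))\qquad(x\in J).
$$
Since $\|f\|_2^2\le3|Q|$, the bound follows from \eqref{eq_HL}.

$\underline{2}^\circ$ Let $w$ be as in the statement. For $j\ge0$ choose
a step function $w_j$ with at most $2^jN$ jumps, $|w_j|\le1$ and
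$|w-w_j|\le2^{-j}$. Then $w=w_0+\sum_{j\ge1}(w_j-w_{j-1})$ uniformly.
The $j$th term is bounded by $3\cdot2^{-j}$ and has at most $2^{j+1}N$
jumps. By $\underline{1}^\circ$ it contributes at most
$C2^{-j/2}\sqrt N|Q|$, and these bounds are summable.
\end{proof}

We now define the weights. For $L>0$ and $j\in\mZ$ let
\begin{align*}
e(L)&:=\int_\mR\min\{t^2/L,\,L\}\,|k(t)|^2dt,\\
\gamma_j&:=e(2^{j-1})+e(2^j)+
\iint_{2^{-j}<\operatorname{Re}s<2^{1-j}}\big(|F_+''|+|F_-''|\big)\,dA .
\end{align*}
Since $\sum_j\min\{t^22^{-j},2^j\}\le4|t|$, Lemma~\ref{lem_hankel} gives
\begin{equation}\label{eq_budget}
\sum_{j\in\mZ}\gamma_j\le16n .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_edges}
\int_{|t|\le2L}\frac{|t|}L|k|\,dt\le4\sqrt{e(L)},\qquad
\int_{|t|\ge L}e^{-|t|/L}|k|\,dt\le\sqrt{e(L)} .
\end{equation}
The first of these bounds shows that
\begin{equation}\label{eq_step}
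\Delta(I,J)\le8\sqrt{\gamma_j}\qquad
\text{if }|I|=2^j\text{ and }J\text{ is a half of }I .
\end{equation}

For integers $a<b$ and $x\in\mR$, let $Q$ be the dyadic interval of
length $2^b$ containing $x$, and put
$$
Z_{a,b}(x):=\max\{\Delta(Q,J):x\in J\subset Q,\ |J|\ge2^a\}.
$$
This function is constant on dyadic intervals of length $2^a$.

\begin{lemma}\label{lem_block}
There is an absolute constant $C_0$ such that, whenever
$N\ge1+\sum_{a<j\le b}\gamma_j$ and $|Q|=2^b$,
$$
\frac1{|Q|}\int_Q\exp\Big(\frac{Z_{a,b}}{C_0\sqrt N}\Big)\le2 .
$$
\end{lemma}
\begin{proof}
Multiplying $k$ by $e^{-|t|/L}$ turns $F$ into
$$
F_L(i\xi)=F(\infty)+F_+(1/L+i\xi)+F_-(1/L-i\xi).
$$
This is a Poisson integral of $F$, so $|F_L|\le1$. Take $\ell=2^a$,
$L=2^b$ and $w=F_L-F_\ell$. Then $|w|\le2$, and
$$
\Var w\le\iint_{1/L<\operatorname{Re}s<1/\ell}
\big(|F_+''|+|F_-''|\big)\,dA\le N .
$$
Away from the origin, the kernel of $F-w$ is
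$k(t)(1-e^{-|t|/L}+e^{-|t|/\ell})$. By \eqref{eq_edges}, its $L^1$ norm
on $\ell\le|t|\le2L$ is at most $5\sqrt N$.

For $I\subset Q$ with $|I|\ge\ell$, and $x\in I$, let
$$
Z_I(x)=\max\{\Delta(I,J):x\in J\subset I,\ |J|\ge\ell\}.
$$
For these $J$ we have shown that
$\Delta(I,J)\le\Delta_w(I,J)+5\sqrt N$. Lemma~\ref{lem_BV}, applied to
$w/2$, therefore gives $\int_IZ_I\le A|I|/4$ with $A=C\sqrt N$.

Consider the maximal $J\subset I$ with $|J|\ge\ell$ and $\Delta(I,J)>A$.
Their total length is at most $|I|/4$, and $Z_I\le A$ outside them. By
maximality, \eqref{eq_chain} and \eqref{eq_step}, each of them satisfies
$\Delta(I,J)\le A':=A+8\sqrt N$. Hence $Z_I\le A'+Z_J$ on $J$. Induction
on $m$ gives $|\{Z_I>mA'\}|\le4^{-m}|I|$ for all such $I$ and all
$m\ge0$. Taking $I=Q$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem_scales}
There is an absolute constant $C_1$ such that for every $Q$ and every
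integer $m\ge1$,
$$
\Big|\Big\{x\in Q:\sup_{J:\,x\in J\subset Q}\Delta(Q,J)>
C_1\sqrt{nm}\Big\}\Big|\le2^{-m}|Q| .
$$
\end{lemma}
\begin{proof}
If $m\ge n$, use $\Delta\le\|k\|_1\le2n$. Let $m<n$ and $|Q|=2^b$. By
monotone convergence, it is enough to treat the intervals with
$|J|\ge2^a$, for a fixed $a<b$.

We split $\{a+1,\dots,b\}$ into blocks of consecutive integers. Each $j$
with $\gamma_j>n/m$ forms a block by itself, called heavy. By
\eqref{eq_budget} there are at most $16m$ heavy blocks. The other
indices form at most $16m+1$ runs. Traverse each run, and end a block
when its total weight first exceeds $n/m$ or when the run ends. This
produces at most $33m$ light blocks, each of weight at most $2n/m$.

To the block $\{a'+1,\dots,b'\}$ attach the function $Z_{a',b'}$. By
\eqref{eq_chain}, the supremum in the lemma is at most the sum of these
functions. By \eqref{eq_step}, \eqref{eq_budget} and the Cauchy--Schwarz
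inequality, the heavy blocks contribute at most $128\sqrt{nm}$.

Let $Y$ be the sum over the light blocks. Lemma~\ref{lem_block} applies
to each of them with $N=3n/m$. On a dyadic interval of length $2^{b'}$,
the functions attached to all coarser blocks are constant. We can
therefore integrate out the light blocks one at a time, from fine to
coarse, and obtain
$$
\frac1{|Q|}\int_Q\exp\Big(\frac{Y}{C_0\sqrt N}\Big)\le2^{33m}.
$$
So $Y\le34mC_0\sqrt N=34C_0\sqrt{3nm}$ outside a set of measure
$2^{-m}|Q|$.
\end{proof}

Passing from the truncations to the output itself gains a factor $1/n$
in measure.

\begin{lemma}\label{lem_dist}
There is an absolute constant $C_2$ such that for all integers $m\ge1$,
$$
|\{|T_Fu|>C_2\sqrt{nm}\}|\le\frac{4\cdot2^{-m}}{n}\|u\|_2^2 .
$$
\end{lemma}
\begin{proof}
$\underline{1}^\circ$ Let $\lambda=C_1\sqrt{nm}$, and for a given $Q$
let
$$
E=\{x\in Q:|T_F(u\one_{3Q})(x)|>\lambda+\sqrt{6n}\}.
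$$
Suppose that $J\subset Q$ and $|E\cap J|>|J|/(2n)$. By Chebyshev's
inequality, $|T_F(u\one_{3J})|>\sqrt{6n}$ on a set of measure at most
$|J|/(2n)$. It follows that $\Delta(Q,J)>\lambda$, and in particular
$J\ne Q$. The maximal such $J$ cover almost all of $E$. By maximality
they satisfy $|E\cap J|\le|J|/n$. By Lemma~\ref{lem_scales} their total
length is at most $2^{-m}|Q|$. Thus $|E|\le2^{-m}|Q|/n$.

$\underline{2}^\circ$ The open set $\Omega=\{\calM(T_Fu)>1\}$ has
measure at most $2\|u\|_2^2$, and $|T_Fu|\le1$ almost everywhere outside
it. Let $Q$ be the parent of a maximal dyadic interval contained in
$\Omega$, and let $v=T_Fu-T_F(u\one_{3Q})$. Since $Q$ contains a point
outside $\Omega$, we have $\|v\|_{L^2(2Q)}\le C|Q|^{1/2}$.

The input producing $v$ vanishes on $3Q$. Hence on $3Q$ the function $v$
is a linear combination of the functions $t^je^{zt}$, where $z$ is a
pole of $F$ and $j$ is less than its multiplicity. These span a
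translation invariant space of dimension at most $n$. So
$|v|\le C\sqrt n$ on $Q$, by Lemma~\ref{lem_BE}. The intervals $Q$ cover
$\Omega$ and have total length at most $2|\Omega|$. Summing the bound of
$\underline{1}^\circ$ over them completes the proof.
\end{proof}

\begin{proposition}\label{prop_upper}
$\|F\|_{(p)}\le C\Lambda_p(n)$ for all $p\in[1,\infty]$.
\end{proposition}
\begin{proof}
By duality assume $p\ge2$. If $p\ge n$, then $n^{1/p}\le2$, and
Lemma~\ref{lem_hankel} gives $\|F\|_{(p)}\le2n+1\le6\Lambda_p(n)$. It
therefore suffices to prove
\begin{equation}\label{eq_goal}
\|F\|_{(p)}\le C\sqrt p\;n^{1/2-1/p}\qquad(2\le p<\infty).
\end{equation}
The range $2\le p\le4$ follows from its endpoints by the Riesz--Thorin
theorem. So let $p\ge4$, $f\in L^2\cap L^p$ and $\lambda>0$. Write
$$
f=f\one_{\{|f|>\lambda\}}+\sum_{j\ge1}f_j,\qquad
f_j=f\one_{\{2^{-j}\lambda<|f|\le2^{1-j}\lambda\}} .
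$$
To the first term apply the $L^2$ bound at height $\lambda\sqrt n$. To
$2^{j-1}f_j/\lambda$ apply Lemma~\ref{lem_dist} with
$m=\lceil2pj\rceil$. The resulting heights add up to at most
$C_3\sqrt{np}\,\lambda$, with $C_3$ absolute. Hence
$$
|\{|T_Ff|>C_3\sqrt{np}\,\lambda\}|\le
\frac1{n\lambda^2}\int_{|f|>\lambda}|f|^2+
\frac4n\sum_{j\ge1}2^{-2pj}|\{|f|>2^{-j}\lambda\}| .
$$
Integration against $p\lambda^{p-1}d\lambda$ gives
$$
\frac{\|T_Ff\|_p^p}{(C_3\sqrt{np})^p}\le
\frac1n\Big(\frac p{p-2}+4\sum_{j\ge1}2^{-pj}\Big)\|f\|_p^p
\le\frac3n\|f\|_p^p ,
$$
which proves \eqref{eq_goal}.
\end{proof}

\section{Three families of examples}\label{sec_ex}

In this section we construct the functions behind the lower bounds. The
first two constructions use the Rudin--Shapiro signs: if $N$ is a power
of $2$, there are $\epsilon_1,\dots,\epsilon_N\in\{\pm1\}$ with
\begin{equation}\label{eq_RS}
\Big|\sum_{l=1}^N\epsilon_le^{ilt}\Big|\le\sqrt{2N}\qquad(t\in\mR).
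\end{equation}

The first example places $m$ time scales at each of $N$ frequencies. A
similar combination of scales and frequencies is responsible for the
endpoint behaviour of Marcinkiewicz multipliers \cite{TaoWri}.

\begin{proposition}\label{prop_lower}
For all $n\ge1$ and $p\in[1,\infty]$ there is a stable real rational
$F\ne0$ of degree at most $n$ with
$\|F\|_{(p)}\ge c\Lambda_p(n)\|F\|_\infty$.
\end{proposition}
\begin{proof}
By duality assume $p\le2$. If $n<4$, take $F=1$. Otherwise let
$m=\lfloor\min\{p',n/4\}\rfloor$, and let $N$ be the largest power of
$2$ with $4mN\le n$. Put
$$
h(s)=\sum_{j=1}^m\frac{(-1)^j}{(1+10^js)^2},\qquad
F(s)=\frac12\sum_{l=1}^N\epsilon_l\big(h(s-il)+h(s+il)\big).
$$
Then $F$ is stable and real, of degree at most $4mN$. The function
$(1+ix)^{-2}$ has variation $2$ on each half-axis, so pairing
consecutive terms gives $|h(i\omega)|\le3$. Also
$|h(i\omega)|\le\omega^{-2}$. Hence $\|F\|_\infty\le C$.

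For $t>0$ the kernel of $F$ is $k=R\eta$, where
$$
R(t)=\sum_{l=1}^N\epsilon_l\cos lt,\qquad
\eta(t)=\frac1t\sum_{j=1}^m(-1)^j\phi(10^{-j}t),\qquad
\phi(x)=x^2e^{-x}.
$$
For $1\le x\le2$ we have $\phi(x)>0.36$, while
$\sum_{r\in\mZ\setminus\{0\}}\phi(10^rx)<0.05$. So $|\eta(t)|\ge0.3/t$
on each of the intervals $[10^j,2\cdot10^j]$, $1\le j\le m$. These
intervals are longer than $2\pi$. The mean of $R^2$ over a period is
$N/2$, so by \eqref{eq_RS} the mean of $|R|$ is at least $\sqrt{N/8}$.
Consequently
$$
\int_0^{2\cdot10^m}|k|\,dt\ge c_0\,m\sqrt N
$$
with an absolute $c_0\in(0,1)$.

Next, $\eta(0+)=0$, $\|\eta\|_1\le m$ and $\|\eta'\|_1\le1$. Bernstein's
inequality gives $|R'|\le N\sqrt{2N}$. Thus $\|k'\|_1\le3mN^{3/2}$. Take
$\delta=c_0/(6N)$ and $u=\delta^{-1}\one_{[0,\delta]}$. Then
$\|k*u-k\|_1\le\delta\|k'\|_1\le c_0m\sqrt N/2$. By H\"older's
inequality and $m\le p'$,
$$
\tfrac12c_0\,m\sqrt N\le(2\cdot10^m)^{1/p'}\|k*u\|_p\le20\|k*u\|_p .
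$$
Since $\|u\|_p\le Cn^{1/p'}$ and $N\ge n/(8m)$, we obtain
$\|F\|_{(p)}\ge c\sqrt m\,n^{1/2-1/p'}$. Finally,
$m\ge\min\{n,p'\}/8$.
\end{proof}

The second example will give plants with a prescribed margin. Here the
output must be tested against the modes of a Blaschke product, and this
Blaschke product must not amplify the input.

\begin{proposition}\label{prop_margin}
For all $n\ge1$ and $p\in[1,\infty]$ there exist a nonconstant real
finite Blaschke product $B$, a stable real rational $F$ with
$\deg B+\deg F\le n$, a function $u\in L^p_+$, and a linear combination
$v$ of the functions $e^{-\lambda t}$ with $B(\lambda)=0$, such that
$$
\Big|\int_0^\infty(T_Fu)\,v\,dt\Big|\ge
c\,n^{|1/2-1/p|}\,\|F\|_\infty\|v\|_{L^{p'}_+}
\big(\|u\|_p+\|T_Bu\|_p\big)>0 .
$$
\end{proposition}
\begin{proof}
If $n<12$, take $B=(s-1)/(s+1)$, $F=1$ and $u=v=e^{-t}$. Otherwise let
$N\ge2$ be the largest power of $2$ with $6N\le n$. Put $M=2N$,
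$\lambda_l=1+il$, and
$$
B(s)=\prod_{|l|\le M}\frac{s-\lambda_l}{s+\overline{\lambda_l}},\qquad
U(s)=\frac{M(s^2+M^2)}{(s+M)^3}.
$$

$\underline{1}^\circ$ We claim that $\|U\|_{(1)}+\|BU\|_{(1)}\le C$. By
dilation, $\|U\|_{(1)}$ does not depend on $M$. For $BU$, we compare $B$
with the fixed inner function
$$
\Theta(s)=\frac{e^{-2\pi}-e^{-2\pi s}}{1-e^{-2\pi}e^{-2\pi s}}
\in\calA_+ .
$$
By Poisson summation, the derivative of $\arg\Theta(i\omega)$ is
$-\sum_{l\in\mZ}2/(1+(\omega-l)^2)$. That of $\arg B(i\omega)$ is the
same sum restricted to $|l|\le M$. Hence $C/\big||\omega|-M\big|$ bounds
the derivative of $B/\Theta$ for $|\omega|<M$, and that of $B$ for
$|\omega|>M$. On the axis write
$$
BU=\Theta\varphi_1+\varphi_2,\qquad
\varphi_1=(B/\Theta)U\one_{\{|\omega|\le M\}},\quad
\varphi_2=BU\one_{\{|\omega|>M\}} .
$$
We have
$$
|U(i\omega)|\le\frac{CM\big||\omega|-M\big|}{M^2+\omega^2},\qquad
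|U'(i\omega)|\le\frac{CM}{M^2+\omega^2}.
$$
So each $\varphi_j$ is continuous, with $\|\varphi_j\|_2^2\le CM$ and
$\|\varphi_j'\|_2^2\le C/M$. The Carlson--Beurling inequality
$\|\varphi\|_{(1)}^2\le C\|\varphi\|_2\|\varphi'\|_2$ proves the claim.

$\underline{2}^\circ$ For $1\le l\le N$ we have
$|\lambda_l/M|^2\le1/2$, and so $|U(\lambda_l)|\ge1/16$. Put
$z_l=\epsilon_l/U(\lambda_l)$ and $z_{-l}=\overline{z_l}$. The function
$$
\sum_{1\le|l|\le N}z_l
\Big(\frac{1-e^{-2\pi(s-1)}}{2\pi(s-\lambda_l)}\Big)^2
$$
has $H^\infty$ norm at most $C$, and takes the value $z_l$ at
$\lambda_l$. Let $F$ be the function of least $H^\infty$ norm with these
$2N$ values. By Pick's theorem \cite[Chapter~I]{Gar}, it is unique, hence
real, and it is a multiple of a Blaschke product of degree less than
$2N$. Thus $\|F\|_\infty\le C$ and $\deg B+\deg F\le6N$.

$\underline{3}^\circ$ Let $\theta_l=1-|2l/N-1|$ for $1\le l\le N$. Then
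$\sum\theta_l=N/2$. The polynomial $\sum\theta_le^{ilt}$ is a modulated
Fej\'er kernel, so its norm in $L^r(0,2\pi)$ is at most $CN^{1-1/r}$.
Take $(a_l,b_l)=(\theta_l,\epsilon_l)$ if $p\le2$, and
$(a_l,b_l)=(\epsilon_l,\theta_l)$ if $p>2$. Set
$$
f(t)=\one_{[0,2\pi]}(t)\sum_{l=1}^Na_le^{\lambda_lt},\qquad
u=T_Uf,\qquad v(t)=\sum_{l=1}^Nb_le^{-\lambda_lt}.
$$
Since $\widehat f(\lambda_l)=2\pi a_l$, we get
$$
\int_0^\infty(T_Fu)\,v\,dt
=2\pi\sum_{l=1}^NF(\lambda_l)U(\lambda_l)a_lb_l=\pi N .
$$
By $\underline{1}^\circ$, $\|u\|_p+\|T_Bu\|_p\le C\|f\|_p$. By
\eqref{eq_RS} and the bound for the Fej\'er kernel,
$\|f\|_p\|v\|_{L^{p'}_+}\le CN^{1/2+1/p^*}$. The proposition follows,
since $1/2-1/p^*=|1/2-1/p|$ and $N\ge n/12$.
\end{proof}

The third example rests on the following result, whose proof uses
Fefferman's Kakeya set construction.

\begin{theorem}[Kenig--Tomas \cite{KenTom}]\label{thm_KT}
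For $p\ne2$, the function $(x^2-y+i)^{-1}$ is not a Fourier multiplier
of $L^p(\mR^2)$.
\end{theorem}

\begin{proposition}\label{prop_delay}
Let $D(s)=s^2+\sqrt2\,s+1$. For $0<a<1$ and $h>0$, the function
$$
F_{a,h}(s)=\frac{1-a}{D(s)-ae^{-hs}}
$$
belongs to $\calA_+$, and $\|F_{a,h}\|_\infty\le1$. For every
$p\in(2,\infty)$ we have $\sup_{a,h}\|F_{a,h}\|_{(p)}=\infty$.
\end{proposition}
\begin{proof}
Since $|D(i\xi)|^2=1+\xi^4$, we have $\|F_{a,h}\|_\infty\le1$, and
Lemma~\ref{lem_hankel} gives $\|D^{-j}\|_{(1)}\le4j$ for $j\geq1$. So
$$
F_{a,h}=\sum_{j\ge0}E_je^{-jhs},\qquad E_j:=(1-a)a^jD^{-j-1},
$$
converges absolutely in $\calA_+$.

Suppose that $\|F_{a,h}\|_{(p)}\le A$ for all $a,h$. Let $(f_l)$ be a
finitely supported sequence in $L^p(\mR)$. The input
$\sum_lf_l(\cdot-lh)$ produces the output $\sum_lg_l(\cdot-lh)$, where
$g_l=\sum_jT_{E_j}f_{l-j}$. The $g_l$ do not depend on $h$, and
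$\sum\|g_l\|_p<\infty$. Letting $h\to\infty$ gives
$$
\sum_l\|g_l\|_p^p\le A^p\sum_l\|f_l\|_p^p .
$$
For $f\in C_c(\mR^2)$, apply this to $f_l=f(\cdot,\tau+l)$ and integrate
over $\tau\in[0,1]$. It follows that
$$
m_a(\xi,\eta)=\frac{1-a}{D(i\xi)-ae^{-i\eta}}
$$
is a multiplier of $L^p(\mR^2)$ of norm at most $A$. This bound is
preserved by invertible affine substitutions and by bounded pointwise
limits.

Take $a=1-\varepsilon^3$, $\xi=\varepsilon x$ and
$\eta=\varepsilon^3y-\sqrt2\,\varepsilon x$. Since
$D(i\xi)-e^{i\sqrt2\xi}=i\sqrt2\,\xi^3/3+O(\xi^4)$, we have
$$
D(i\xi)-ae^{-i\eta}=
\varepsilon^3\big(1+iy+i\sqrt2\,x^3/3\big)+O(\varepsilon^4).
$$
Letting $\varepsilon\to0$ and rescaling $x$, we find that
$(1+i(y+x^3))^{-1}$ has multiplier norm at most $A$. Now substitute
$$
(x,y)\longmapsto\Big(-R+\frac x{\sqrt{3R}},\;
y+R^3-\frac{3R^2x}{\sqrt{3R}}\Big)
$$
and let $R\to\infty$. The limit is
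$(1+i(y-x^2))^{-1}=i(x^2-y+i)^{-1}$. This contradicts
Theorem~\ref{thm_KT}.
\end{proof}

\section{Comparison of the $\nu$-metric and the $L^p$ gap}
\label{sec_proof}

Theorem~\ref{thm_gain} is the combination of
Propositions~\ref{prop_upper} and \ref{prop_lower}.

\begin{proof}[Proof of Theorem~\ref{thm_top}]
By Proposition~\ref{prop_finer}, the topology of $d_p$ is at least as
fine as that of $d_\nu$. By Proposition~\ref{prop_delay}, choose
$a_k,h_k$ with $\|F_{a_k,h_k}\|_{(2+1/k)}\ge k^2$, and put
$P_k=F_{a_k,h_k}/k$. If $p\ne2$, then $p^*\ge2+1/k$ for large $k$, and
so $\|P_k\|_{(p)}\ge k$. Lemma~\ref{lem_zero} gives
$d_\nu(0,P_k)\le1/k$ and, for large $k$, $d_p(0,P_k)\ge k/(k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
(1) By spectral factorization, the entries of $G_j$ may be taken
rational, with a common stable denominator of degree at most $n$. We
first find a stable left inverse of $G_1$ with small norm and small
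degree.

Choose stable rational $X_0$ and $Y$ with $X_0G_1=1$ and $\tG_1Y=1$. By
\eqref{eq_unitary}, $X_0=G_1^*+\rho_0\tG_1$ for a scalar function
$\rho_0$. Since $\rho_0=(X_0-G_1^*)Y$, it is rational with at most $n$
poles in the right half-plane. If $K$ stabilizes $P_1$, then
$H(P_1,K)=G_1X$, where $X=X_0H(P_1,K)$ is a stable left inverse of
$G_1$. Then $X=X_0+q\tG_1$ with $q=(X-X_0)Y$ stable, and so
$\|H(P_1,K)\|_\infty^2=1+\|\rho_0+q\|_\infty^2$. Hence
$$
1+\dist(\rho_0,H^\infty)^2\le\mopt(P_1)^{-2}.
$$
By the Nehari and Adamyan--Arov--Krein theorems \cite[Chapter~1]{Pel},
the element $\rho$ of least norm in $\rho_0+H^\infty$ is either zero or
a quotient $\Gamma v/v$. Here $\Gamma$ is the Hankel operator of
$\rho_0$, and $v$ is a maximizing vector. Both $v$ and $\Gamma v$ are
rational of degree at most $n$, so $\deg\rho\le2n$. Thus
$X:=G_1^*+\rho\tG_1=X_0+(\rho-\rho_0)\tG_1$ is stable and rational.

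Let $x\in\calG_2^p$. Then $T_{G_1X}x\in\calG_1^p$ and
$x=T_{G_2G_2^*}x$. Therefore $x-T_{G_1X}x=T_Ex$, where
$$
E:=(I-G_1X)G_2G_2^*=(\tG_1^*-\rho G_1)\,(\tG_1G_2)\,G_2^* .
$$
The four entries of $E$ have degree at most $7n$, and
$$
\|E\|_\infty\le\sqrt{1+\|\rho\|_\infty^2}\;\kappa(P_1,P_2)
\le d_\nu(P_1,P_2)/\mopt(P_1).
$$
Since $\Lambda_p(7n)\le7\Lambda_p(n)$, Proposition~\ref{prop_upper}
gives
\begin{equation}\label{eq_directed}
\mopt(P_1)\,\vec\delta_p(P_2,P_1)\le C\Lambda_p(n)\,d_\nu(P_1,P_2).
\end{equation}

If $d_\nu(P_1,P_2)\ge\mopt(P_1)/2$, then (1) holds because
$d_p\le1\le\Lambda_p(n)$. Otherwise $\mopt(P_2)\ge\mopt(P_1)/2$ by
\eqref{eq_robust}. In that case \eqref{eq_directed}, with the plants
interchanged, bounds the other directed gap.

\medskip

(2) Take $P_1=0$ and $P_2=F/\|F\|_{(p)}$, with $F$ from
Proposition~\ref{prop_lower}. By Lemma~\ref{lem_zero}, $\mopt(P_1)=1$,
$d_p(P_1,P_2)\ge1/2$ and $d_\nu(P_1,P_2)\le C/\Lambda_p(n)$.

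\medskip

(3) The plants in (2) settle the case $\beta=1$. Let $\beta<1$ and
$\alpha=\sqrt{1-\beta^2}$, and take $B,F,u,v$ from
Proposition~\ref{prop_margin}. For small $\varepsilon>0$ put
$$
P_1=\frac\beta{\alpha B},\quad
P_2=\frac\beta{\alpha B+\varepsilon F},\qquad
G_1=\begin{bmatrix}\beta\\ \alpha B\end{bmatrix},\quad
G'=\begin{bmatrix}\beta\\ \alpha B+\varepsilon F\end{bmatrix}.
$$
These plants are distinct, proper and real, of degree at most $n$.

Evaluation at a zero of $B$ shows that every stable left inverse of
$G_1$ has norm at least $1/\beta$. So $\mopt(P_1)\le\beta$. Large
constants $K$ stabilize $P_1$, and $\|H(P_1,K)\|_\infty\to1/\beta$ as
$K\to\infty$. Hence $\mopt(P_1)=\beta$.

The column $G'$ is a coprime factorization of $P_2$. So $G_2=G'q$ with
$q\in\inv\calA_+$ and $|q|=1+O(\varepsilon)$ uniformly on $i\mR$. As
$\varepsilon\to0$ we have $G_1^*G'\to1$ in $\calA$, and so the index
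condition holds for small $\varepsilon$. Since
$\tG_1G'=\varepsilon\beta F$,
$$
d_\nu(P_1,P_2)=\varepsilon\beta\|F\|_\infty(1+O(\varepsilon)).
$$

The functional $(x_1,x_2)\mapsto\int_0^\infty x_2v\,dt$ has norm
$\|v\|_{L^{p'}_+}$. It vanishes on $\calG_1^p$, because it is a
combination of values of $\widehat{x_2}$ at zeros of $B$. Applying it to
$T_{G'}u\in\calG_2^p$ gives
$$
d_p(P_1,P_2)\ge
\frac{\varepsilon\,\big|\int_0^\infty(T_Fu)\,v\,dt\big|}
{\|v\|_{L^{p'}_+}\big(\|u\|_p+\|T_Bu\|_p+\varepsilon\|T_Fu\|_p\big)} .
$$
By Proposition~\ref{prop_margin}, for small $\varepsilon$ this is at
least $c\,\varepsilon\,n^{|1/2-1/p|}\|F\|_\infty$. This proves (3).
\end{proof}

We leave two questions open. By Proposition~\ref{prop_finer}, the second
inequality in \eqref{eq_sasane} extends to $d_\nu\le d_p$ whenever the
index condition holds. We do not know whether it extends when that
condition fails. Also, parts (1) and (3) of Theorem~\ref{thm_main}
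differ by the factor $\min\{n,p^*\}^{1/2}$. This factor is bounded for
fixed $1<p<\infty$, but at $p=1,\infty$ we have not determined the worst
ratio $d_p/d_\nu$ for a prescribed small margin.

\begin{thebibliography}{99}

\bibitem{BalSas} J.A. Ball and A.J. Sasane. Extension of the
$\nu$-metric. \emph{Complex Anal. Oper. Theory}, 6:65--89, 2012.

\bibitem{BorErd} P. Borwein and T. Erd\'elyi. Nikolskii-type
inequalities for shift invariant function spaces. \emph{Proc. Amer.
Math. Soc.}, 134:3243--3246, 2006.

\bibitem{BoyDoy} S. Boyd and J. Doyle. Comparison of peak and RMS gains
for discrete-time systems. \emph{Systems Control Lett.}, 9:1--6, 1987.

\bibitem{CRS} R. Coifman, J.L. Rubio de Francia and S. Semmes.
Multiplicateurs de Fourier de $L^p(\mR)$ et estimations quadratiques.
\emph{C. R. Acad. Sci. Paris S\'er. I}, 306:351--354, 1988.

\bibitem{Gar} J.B. Garnett. \emph{Bounded Analytic Functions}. Academic
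Press, 1981.

\bibitem{GeoSmi} T.T. Georgiou and M.C. Smith. Robustness analysis of
nonlinear feedback systems: an input-output approach. \emph{IEEE Trans.
Automat. Control}, 42:1200--1221, 1997.

\bibitem{GCP} K. Glover, R.F. Curtain and J.R. Partington. Realisation
and approximation of linear infinite-dimensional systems with error
bounds. \emph{SIAM J. Control Optim.}, 26:863--898, 1988.

\bibitem{HilPhi} E. Hille and R.S. Phillips. \emph{Functional Analysis
and Semi-Groups}. American Mathematical Society, 1957.

\bibitem{Kat} T. Kato. \emph{Perturbation Theory for Linear Operators}.
Springer, 1966.

\bibitem{KenTom} C.E. Kenig and P.A. Tomas. $L^p$ behavior of certain
second order partial differential operators. \emph{Trans. Amer. Math.
Soc.}, 262:521--531, 1980. Announced in: On conjectures of Rivi\`ere and
Strichartz. \emph{Bull. Amer. Math. Soc.}, 1:694--697, 1979.

\bibitem{Ler} A.K. Lerner. On pointwise estimates involving sparse
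operators. \emph{New York J. Math.}, 22, 2016. arXiv:1512.07247.

\bibitem{MakPar} P.M. M\"akil\"a and J.R. Partington. Robust
stabilization: BIBO stability, distance notions and robustness
optimization. \emph{Automatica}, 29:681--693, 1993.

\bibitem{NOT} F. Nazarov, R. Oberlin and C. Thiele. A Calder\'on Zygmund
decomposition for multiple frequencies and an application to an
extension of a lemma of Bourgain. \emph{Math. Res. Lett.}, 17, 2010.
arXiv:0912.3010.

\bibitem{Pel} V.V. Peller. \emph{Hankel Operators and Their
Applications}. Springer, 2003.

\bibitem{RupSas} R. Rupp and A. Sasane. On two natural extensions of
Vinnicombe's metric: their noncoincidence yet equivalence on
stabilizable plants over $\calA_+$. arXiv:1111.2467, 2011.

\bibitem{Sas} A. Sasane. The new $\nu$-metric induces the classical gap
topology. arXiv:1012.0427, 2010.

\bibitem{SasH} A. Sasane. Extension of the $\nu$-metric for stabilizable
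plants over $H^\infty$. \emph{Math. Control Relat. Fields}, 2:29--44,
2012.

\bibitem{TaoWri} T. Tao and J. Wright. Endpoint multiplier theorems of
Marcinkiewicz type. \emph{Rev. Mat. Iberoamericana}, 17:521--558, 2001.

\bibitem{Vin} G. Vinnicombe. Frequency domain uncertainty and the graph
topology. \emph{IEEE Trans. Automat. Control}, 38:1371--1383, 1993.

\end{thebibliography}

\end{document}
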